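\documentclass[fleqn,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ttop}{\mathsf{T}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\co}{co}

\title{The Frank-and-Wolfe theorem beyond Motzkin sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mart\'inez-Legaz, Noll and Sosa determined the Motzkin sets on which all quadratic functions attain their finite infima. We remove the Motzkin hypothesis. Among all closed convex sets, and many non-convex ones, we characterize those which have this Frank-and-Wolfe property and keep it in products with compact sets. They are exactly the sets on which Eaves' half-line criterion holds, and on them every polynomial with Hessian bounded below attains its finite infimum. We also settle the cubic case for semialgebraic convex sets at bounded distance from their recession cone. Finally, we answer a question of the above authors by showing that a hyperplane section of a convex Frank-and-Wolfe set need not be Frank-and-Wolfe.

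\medskip\noindent
\textbf{Keywords.} Quadratic optimization --- asymptotes --- hyperbolic sets --- weakly convex polynomials --- Frank-and-Wolfe theorem
\end{abstract}

\section{Introduction}

This paper concerns the sets $F\subset\R^n$ on which a quadratic function has a minimizer as soon as it is bounded below. Following \cite{JCA,MNS} they are called \emph{FW}-sets, after the theorem of Frank and Wolfe \cite{FW} that convex polyhedra have this property. Eaves \cite{eaves} showed that on a polyhedron it is enough to have a lower bound on each half-line.

Kummer \cite{kummer} proved that $K+D$ is a \emph{FW}-set when $K$ is compact and $D$ is a polyhedral cone. Our starting point is the theorem of Mart\'inez-Legaz, Noll and Sosa \cite[Thm.~2]{MNS} on \emph{Motzkin sets}, that is, sets $F=K+D$ with $K$ compact and $D$ any closed convex cone. It says that such a set is \emph{FW} iff $D$ is polyhedral, iff $F$ has no flat asymptotes in the sense of Klee \cite{Kl60}.

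A Motzkin \emph{FW}-set remains \emph{FW} after taking the product with a compact set. We call this the stable Frank-and-Wolfe property, and we characterize it without assuming any decomposition. Our main result, Theorem~\ref{main}, applies to all closed convex sets and to their sums with compact sets. It shows that $F$ is stably \emph{FW} iff it lies at bounded distance from its recession cone, this cone is polyhedral, and finitely many specified projections of $F$ are closed. The same condition is necessary and sufficient for Eaves' theorem to hold on $F$. The resulting class contains convex sets which are not even finite unions of Motzkin sets. In Theorem~\ref{plain} we deduce a characterization of the ordinary Frank-and-Wolfe property, of which \cite[Thm.~2]{MNS} is a special case.

We also enlarge the class of objectives. Attainment holds on these sets for every sum of a convex polynomial and an arbitrary quadratic. Here the closest earlier work is by Lee, Li and Pham \cite{LLP}. Extending a theorem of Luo and Zhang \cite{LZ} and confirming a conjecture of Belousov and Klatte \cite{BK}, they prove that a polyhedron cut by one convex polynomial inequality is \emph{FW}. This covers such objectives on polyhedra, and we use their way of splitting a convex polynomial. Their sets need not be stably \emph{FW}, and we do not claim a description of all \emph{FW}-sets. Other extensions of the Frank-and-Wolfe theorem rely on retractive directions \cite{BT}. Del Pia and Sommerfeld \cite{DS} classify sets given by convex quadratic inequalities in the mixed integer case, where Motzkin sets appear again.

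Section~\ref{sec:def} introduces the relevant classes of sets. Section~\ref{sec:att} proves attainment, and section~\ref{sec:main} contains the characterizations. In section~\ref{sec:inv} we discuss invariance and answer the open question of \cite[Sect.~5]{MNS} in the negative. Section~\ref{sec:cubic} gives a converse to the Luo--Zhang theorem and a cubic counterpart of \cite[Thm.~2]{MNS}, both for semialgebraic convex sets.

\section*{Notations}

For convex analysis we refer to \cite{rock}. Feasible sets are nonempty, polyhedra are convex, and a quadratic is a polynomial of degree at most two. For a closed set $F$ put
\begin{align*}
0^+F&=\{d: x+\lambda d\in F \text{ for all } x\in F,\ \lambda\ge0\},\\
F_\infty&=\{\lim x_k/\lambda_k: x_k\in F,\ \lambda_k\to\infty\}.
\end{align*}
The recession cone $0^+F$ is a closed convex cone contained in $F_\infty$. The dual of a cone $D$ is $D^*=\{c: c^\ttop d\ge 0\text{ for all }d\in D\}$, and $D$ counts among its own faces.

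An affine manifold $M$ is an \emph{$f$-asymptote} of $F$ if $F\cap M=\emptyset$ and $\mathrm{dist}(F,M)=0$. For $M=x+L$ with $L$ a linear subspace this says $x\in\overline{F+L}\setminus(F+L)$. So $F$ has no $f$-asymptotes iff all the sets $F+L$ are closed, iff all linear images of $F$ are closed (cf.\ \cite{Kl60,MNS}). A \emph{FW}-set has no $f$-asymptotes, since $\mathrm{dist}(\cdot,M)^2$ is quadratic \cite[Prop.~2]{MNS}.

\section{Stable Frank-and-Wolfe sets}\label{sec:def}

The property we want to characterize is the following:

\begin{definition}
A set $F\subset\R^n$ is a \emph{stable Frank-and-Wolfe set}, or \emph{sFW}-set, if $F\times K$ is a \emph{FW}-set for every $m$ and every compact $K\subset\R^m$.
\end{definition}

The next notion lets us treat convex sets and Motzkin sets together.

\begin{definition}
A closed set $F$ is \emph{recessive} if $F_\infty=0^+F$. It is \emph{hyperbolic} if $F\subset K+0^+F$ for some compact $K$.
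\end{definition}

The second term is standard for convex sets, see \cite{goossens}. Every sum of a compact set and a closed convex set is recessive. If $F$ is closed, $K$ is compact and $D$ is a closed convex cone with
\begin{equation}\label{sandwich}
F+D\subset F\subset K+D,
\end{equation}
then $D\subset 0^+F\subset F_\infty\subset D$. Hence Motzkin sets are hyperbolic, and hyperbolic sets are recessive.

Let $F$ be recessive with $D=0^+F$. An \emph{exposed face} of $F$ is a nonempty set $E=\{x\in F:w(x)=0\}$, where $w$ is affine and nonnegative on $F$. We allow $w=0$, so $F$ itself is an exposed face. The linear part $w_0$ of $w$ is nonnegative on $D$, and $0^+E=E_\infty=D\cap\ker w_0$.

\begin{definition}
The exposed face $E$ is \emph{parabolic} if some linear form $s$ with $s\le0$ on $0^+E$ is unbounded above on $E$.
\end{definition}

The model is $E=\{(s,t): s^2\le t\}$.

\begin{remark}\label{motzkin}
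A Motzkin set $K+D$ has no parabolic faces, because its exposed faces have the form $(K\cap\{w=0\})+(D\cap\ker w_0)$.
\end{remark}

A parabolic face obstructs attainment in two ways:

\begin{proposition}\label{obstruction}
Let $F$ be recessive and have a parabolic face. Then:
\begin{enumerate}
\item[\rm(a)] Some quadratic is bounded below on every half-line in $F$, but not on $F$.
\item[\rm(b)] There is a compact convex $K\subset\R^2$ such that $F\times K$ is not a FW-set.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $D,E,w,w_0,s$ be as above. Put $N=D\cap(-D)$, and let $\Sigma$ be the compact set of unit vectors in $D\cap N^\perp$. Both $w_0$ and $s$ vanish on $N$.

1) Call a linear form \emph{strict} if it vanishes on $N$ and is positive on $\Sigma$. A strict form $c$ is bounded below on $F$. Otherwise, since $F+N=F$, there would be $x_k\in F\cap N^\perp$ with $c(x_k)\to-\infty$. A cluster point $d$ of $x_k/\|x_k\|$ would then lie in $\Sigma$, because $F_\infty=D$, and satisfy $c(d)\le0$.

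As $D\cap N^\perp$ is pointed, there is a strict form $\tau$. Adding a constant to $\tau$, we get an affine function $t$ with $t\ge1$ on $F$. The form $\mu\tau-s$ is strict for large $\mu$, so there is $\kappa>0$ with $s\le\kappa t$ on $F$.

2) The quadratic $tw-s$ is unbounded below on $E$. Let $x+\R_+d$ be a half-line in $F$, so that $d\in F_\infty=D$. If $w_0(d)>0$, then $d\notin N$, and along the half-line $tw-s$ has leading coefficient $\tau(d)w_0(d)>0$. If $w_0(d)=0$, then it is affine along the half-line with slope $w(x)\tau(d)-s(d)\ge0$. This proves (a).

3) Consider the concave upper semicontinuous function
\[
V(u,v)=\inf_{x\in F}\big(t(x)w(x)+u\,t(x)-v\,s(x)\big),\qquad (u,v)\in[0,1]^2 .
\]
Clearly $V(u,0)\ge0$, and $V(0,v)=-\infty$ for $v>0$. We claim that $V(u,v)$ is finite for $u>0$. On $F\cap\{w\ge\kappa v\}$ we have $tw-vs\ge0$ and $ut\ge0$. For the rest of $F$, note that $u\tau-vs>0$ on $\Sigma\cap\ker w_0$ and $w_0\ge0$ on $\Sigma$. By compactness $u\tau-vs+\mu w_0$ is strict for large $\mu$. Hence $ut-vs$ is bounded below on $F\cap\{w\le\kappa v\}$. Since $tw\ge0$, the claim follows.

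Now put
\[
K=\{(u,v)\in[0,1]^2: V(u,v)\ge-1\},\qquad q(x,u,v)=t(x)w(x)+u\,t(x)-v\,s(x)+u .
\]
The set $K$ is compact and convex, and $q$ is quadratic. At points of $F\times K$ with $u>0$ we have $q\ge-1+u$. At points with $u=0$ we have $v=0$, and so $q\ge0$. Thus $q>-1$ on $F\times K$.

On the other hand, upper semicontinuity at $(0,1)$ gives $V(u,1)<-1$ for all small $u>0$. The function $V(u,\cdot)$ is finite, concave and upper semicontinuous on $[0,1]$, hence continuous. So $V(u,v)=-1$ for some $v$, and therefore $\inf_{F\times K}q\le-1+u$. The infimum is thus $-1$, and it is not attained.
\end{proof}

\section{Frank-and-Wolfe theorems for weakly convex polynomials}\label{sec:att}

In this section we prove attainment on closed sets $F$ which satisfy the condition
\begin{enumerate}
\item[(H)] $F$ is hyperbolic, $D=0^+F$ is polyhedral, and $F+\spn G$ is closed for each of the finitely many faces $G$ of $D$.
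\end{enumerate}
Such a set is contained in a polyhedron $P_0$ with $0^+P_0=D$, for instance the sum of $D$ and a large cube. Moreover, for every face $G$ of $D$,
\begin{equation}\label{push}
y\in\overline{F+\spn G},\quad e\in\ri G\quad\Longrightarrow\quad y+\lambda e\in F\ \text{ for all large }\lambda .
\end{equation}
Indeed, $y=x+r$ with $x\in F$ and $r\in\spn G$, and $r+\lambda e\in G$ for large $\lambda$.

We need the parametric Frank-and-Wolfe theorem on cones. The following statement is contained in \cite[Lemma~3]{MNS} and the first part of its proof, with attainment coming from \cite{FW}.

\begin{lemma}\label{param}
Let $S$ be a polyhedral cone and $A$ a symmetric matrix with $z^\ttop Az\ge0$ on $S$. Put $v_S(c)=\inf_{z\in S}\big(c^\ttop z+\frac12z^\ttop Az\big)$. Then the set where $v_S$ is finite is
\[
\dom v_S=\{c: c^\ttop d\ge0\text{ for all }d\in S\text{ with }d^\ttop Ad=0\}.
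\]
It is a polyhedral cone, $v_S$ is continuous relative to it, and for $c\in\dom v_S$ the infimum is attained. \hfill$\square$
\end{lemma}

\begin{definition}
A polynomial $f$ on $\R^n$ is \emph{weakly convex} if $f+\rho\|\cdot\|^2$ is convex on $\R^n$ for some $\rho$. Equivalently, $f$ is the sum of a convex polynomial and a quadratic.
\end{definition}

The next lemma is a variant of \cite[Lemmas~2.5, 2.6]{LLP}. We include a short proof.

\begin{lemma}\label{split}
A weakly convex polynomial can be written as $f=q+g\circ T$, where $q$ is quadratic, $T$ is the orthogonal projection onto a subspace $Y$, and $g$ is a polynomial on $Y$ with $g(y)/\|y\|^2\to\infty$ as $\|y\|\to\infty$.
\end{lemma}

\begin{proof}
After adding a quadratic we may assume that $f$ is convex with $f(0)=0$ and $\nabla f(0)=0$, so $f\ge0$. Let $f=\sum_{j\ge2}f_j$ be the decomposition into homogeneous parts. Let $L$ be the set of $e$ with $f_j(e)=0$ for all $j\ge3$, that is, with $f(\lambda e)=O(\lambda^2)$ as $|\lambda|\to\infty$. The inequality
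\[
0\le f(y+e)\le\tfrac12f(2y)+\tfrac12f(2e)
\]
shows that $L$ is a subspace. It also shows that for $e\in L$ and $y\in\R^n$
\[
f(y+\lambda e)=f(y)+\lambda\nabla f(y)^\ttop e+\lambda^2a(y,e),\qquad 0\le a(y,e)\le2f_2(e).
\]
The polynomial $a(\cdot,e)$ is bounded, so it is constant and equal to $a(0,e)=f_2(e)$. The left hand side is convex in $y$ for every real $\lambda$, which forces the Hessian of $y\mapsto\nabla f(y)^\ttop e$ to vanish. Hence $f-f\circ T$ is quadratic, where $T$ projects onto $Y=L^\perp$.

Put $g=f_{|Y}$. Since $0\le f(\lambda y)\le f(y)$ for $\lambda\in[0,1]$, equivalence of norms on univariate polynomials of bounded degree gives $\sum_j|f_j(y)|\le\kappa f(y)$ with $\kappa$ independent of $y$. On the unit sphere of $Y$ we have $\sum_{j\ge3}|f_j|\ge\delta>0$. So $g(y)\ge(\delta/\kappa)\|y\|^3$ for $\|y\|\ge1$.
\end{proof}

\begin{proposition}\label{attain}
Let $F$ satisfy {\rm(H)}, and let $f$ be a weakly convex polynomial which is bounded below on every half-line in $F$. Then $f$ is bounded below on $F$ and attains its infimum.
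\end{proposition}

\begin{proof}
Write $f=q+g\circ T$ as in Lemma~\ref{split}, let $A$ be the Hessian of $q$, and put $S=D\cap\ker T$. As $F$ may have no Motzkin decomposition, we decompose its points inside a larger polyhedron adapted to $f$.

1) For $x\in F$ and $d\in S$ the function $g\circ T$ is constant on $x+\R_+d$, so $q$ is bounded below there. Hence $d^\ttop Ad\ge0$, and $\nabla q(x)^\ttop d\ge0$ in case $d^\ttop Ad=0$. By Lemma~\ref{param},
\[
Q=\{x\in P_0:\nabla q(x)\in\dom v_S\}
\]
is a polyhedron containing $F$. From $F+D\subset Q\subset P_0$ we get $0^+Q=D$. So $Q=B+D$ for a polytope $B$.

2) We claim that there is $\kappa_1$ such that every $x\in Q$ can be written as
\begin{equation}\label{dec}
x=y+z,\qquad y\in Q,\quad z\in S,\quad \|y\|\le\kappa_1(1+\|Tx\|).
\end{equation}
Let $d_1,\dots,d_p$ generate $D$, and write $x=b+\sum\lambda_id_i$ with $b\in B$ and $\lambda\ge0$. Suppose some nonzero $\mu\ge0$, supported within the support of $\lambda$, satisfies $\sum\mu_iTd_i=0$. Then subtract from $\lambda$ the largest multiple of $\mu$ which keeps it nonnegative. This splits off an element of $S$ and reduces the support. After finitely many steps we reach a vector $\lambda'$ whose support $J$ carries no such $\mu$. By compactness of the simplex, $\|\sum\lambda_i'Td_i\|\ge\delta_J\sum\lambda_i'$ with $\delta_J>0$ depending only on $J$. Since $\sum\lambda_i'Td_i=Tx-Tb$, the point $y=b+\sum\lambda_i'd_i$ satisfies \eqref{dec}.

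3) The function $v_S$ is positively homogeneous of degree two and continuous on its closed domain. So $v_S(c)\ge-\kappa_2\|c\|^2$ on $\dom v_S$. With \eqref{dec} we obtain for all $x\in F$
\begin{align*}
f(x)&=g(Tx)+q(y)+\nabla q(y)^\ttop z+\tfrac12z^\ttop Az\\
&\ge g(Tx)+q(y)-\kappa_2\|\nabla q(y)\|^2\ \ge\ g(Tx)-\kappa_3(1+\|Tx\|^2).
\end{align*}
By the growth of $g$, the function $f$ is bounded below on $F$, and $Tx_k$ is bounded along any minimizing sequence $x_k\in F$.

4) Decompose such a sequence as $x_k=y_k+z_k$ according to \eqref{dec}, so that $y_k$ is bounded. Let $e_1,\dots,e_l$ generate $S$, and write $z_k=\sum\lambda_{ki}e_i$ with $\lambda_{ki}\ge0$. Along a subsequence we have $\lambda_{ki}\to\infty$ for $i$ in a possibly empty set $I$, while $y_k$ and the other coefficients converge. Since $Q+D\subset Q$, we may move the convergent terms into $y_k$. Then
\[
x_k=y_k+z_k,\qquad y_k\in Q,\quad y_k\to y,\qquad z_k=\sum_{i\in I}\lambda_{ki}e_i .
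\]
Let $S'\subset S$ be the cone generated by the $e_i$ with $i\in I$. Put $e=\sum_{i\in I}e_i$, and let $G$ be the face of $D$ with $e\in\ri G$. Then $S'\subset G$, so $y_k=x_k-z_k\in F+\spn G$. By \eqref{push} there is $\lambda\ge0$ with $y+\lambda e\in F$. Replace $y_k$ by $y_k+\lambda e\in Q$, and $z_k$ by $z_k-\lambda e$, which lies in $S'$ for large $k$. In this way we arrange that $y\in F$.

Now $\nabla q(y_k)$ and $\nabla q(y)$ belong to $\dom v_S\subset\dom v_{S'}$. Lemma~\ref{param} for $S'$ gives
\[
f(x_k)\ge f(y_k)+v_{S'}(\nabla q(y_k))\longrightarrow f(y)+v_{S'}(\nabla q(y))=f(y+\bar z)
\]
for some $\bar z\in S'$. As $y+\bar z\in F$, this point is a minimizer.
\end{proof}

\section{Sets without a Motzkin decomposition}\label{sec:main}

We come to the main result.

\begin{theorem}\label{main}
Let $F\subset\R^n$ be recessive, for instance closed and convex, or a Motzkin set. Then the following are equivalent:
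\begin{enumerate}
\item[\rm(1)] $F$ is a sFW-set.
\item[\rm(2)] $F\times K$ is a FW-set for every compact convex $K\subset\R^2$.
\item[\rm(3)] Every quadratic which is bounded below on each half-line in $F$ attains its infimum on $F$.
\item[\rm(4)] Every weakly convex polynomial which is bounded below on each half-line in $F$ attains its infimum on $F$.
\item[\rm(5)] $F$ has neither $f$-asymptotes nor parabolic faces.
\item[\rm(6)] $F$ satisfies {\rm(H)}: it is hyperbolic, $0^+F$ is polyhedral, and $F+\spn G$ is closed for every face $G$ of $0^+F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $D=0^+F$. The implication (6) $\Rightarrow$ (4) is Proposition~\ref{attain}, and (4) $\Rightarrow$ (3) and (1) $\Rightarrow$ (2) are trivial. If $F$ satisfies (H) and $K$ is compact, then $F\times K$ satisfies (H) with cone $D\times\{0\}$. So Proposition~\ref{attain} also gives (6) $\Rightarrow$ (1). Each of (2) and (3) makes $F$ a \emph{FW}-set, which excludes $f$-asymptotes, and each excludes parabolic faces by Proposition~\ref{obstruction}. Hence each implies (5).

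It remains to prove (5) $\Rightarrow$ (6). Since the face $E=F$ is not parabolic, every linear form which is nonnegative on $D$ is bounded below on $F$. It attains its infimum, as linear images of $F$ are closed.

Suppose $D$ is not polyhedral. Mirkil's theorem (\cite{mirkil}, see also \cite[Lemma~1]{MNS}) says that a convex cone is polyhedral if all its two-dimensional projections are closed. So there are a linear map $\pi:\R^n\to\R^2$ and a point $p\in\overline{\pi(D)}\setminus\pi(D)$. This $p$ is a nonzero boundary point of the convex cone $\pi(D)$. Using a supporting line at $p$, we choose linear coordinates in $\R^2$ such that $p=(1,0)$ and $\pi=(s,w_0)$ with $w_0\ge0$ on $D$. Since $p\notin\pi(D)$, we have $s\le0$ on $D\cap\ker w_0$.

Let $E$ be the exposed face of $F$ on which $w_0$ is minimal. The set $\pi(F)$ is closed and invariant under adding $\pi(D)$, hence also under adding $\R_+p$. So $s$ is unbounded above on $E$. This makes $E$ parabolic, contrary to (5).

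Therefore $D=\{x:a_i^\ttop x\ge0,\ i=1,\dots,m\}$ for suitable $a_i$. Each $a_i^\ttop x$ has a lower bound $\beta_i$ on $F$. So $F$ lies in the polyhedron $\{x: a_i^\ttop x\ge\beta_i,\ i=1,\dots,m\}$, which is the sum of a polytope and $D$. Thus $F$ is hyperbolic. The sets $F+\spn G$ are closed because $F$ has no $f$-asymptotes.
\end{proof}

For the ordinary Frank-and-Wolfe property we obtain the following:

\begin{theorem}\label{plain}
Let $F$ be a closed set which satisfies one of the conditions
\begin{enumerate}
\item[\rm(a)] $F$ is recessive and has no parabolic faces;
\item[\rm(b)] $F$ is hyperbolic and $0^+F$ is semialgebraic.
\end{enumerate}
Then the following are equivalent:
\begin{enumerate}
\item[\rm(1)] $F$ is a FW-set.
\item[\rm(2)] $F$ satisfies {\rm(H)}.
\item[\rm(3)] $F$ has no $f$-asymptotes.
\end{enumerate}
\end{theorem}

\begin{proof}
We know that (2) $\Rightarrow$ (1) $\Rightarrow$ (3). In case (a), Theorem~\ref{main} gives (3) $\Rightarrow$ (2). In case (b) we must show that (3) forces $D=0^+F$ to be polyhedral.

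Suppose it is not. Then $D^*$ is not polyhedral either. Let $W$ be the lineality space of $D^*$, and let $B$ be a compact base of the pointed cone $D^*\cap W^\perp$, cut out by a hyperplane. Then $B$ is semialgebraic and is not a polytope. By a theorem of Klee \cite{Kl59}, a compact convex set is a polytope if all its planar sections are polytopes. So some planar section $B'$ of $B$ is not a polygon. Its relative boundary is semialgebraic, hence a finite union of points and analytic arcs, and one of these arcs is not a segment. We thus find a regular arc $c(\theta)$ in this boundary, with $\theta$ in an open interval, whose curvature never vanishes. Each of its tangent lines meets $B'$ only at the point of tangency. Consequently
\[
a\,c(\theta)+b\,c'(\theta)\in D^*\iff a\ge0\text{ and }b=0 .
\]
Put $\pi_\theta(x)=(c(\theta)^\ttop x,\,c'(\theta)^\ttop x)$. By the bipolar theorem, $\overline{\pi_\theta(D)}=\R_+\times\R$.

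Since $F$ is hyperbolic, $m(\theta)=\inf_{x\in F}c(\theta)^\ttop x$ is finite. By (3) the set $\pi_\theta(F)$ is closed, so it equals $[m(\theta),\infty)\times\R$. For fixed $\theta$ we can therefore pick $x^\pm\in F$ with $\pi_\theta(x^\pm)=(m(\theta),\mp1)$. Then for small $h>0$
\[
m(\theta\pm h)\le c(\theta\pm h)^\ttop x^\pm=m(\theta)-h+o(h)<m(\theta).
\]
So every $\theta$ is a strict local maximum of $m$. But a real function has only countably many strict local maxima, each being the unique maximizer on some interval with rational endpoints. This contradiction completes the proof.
\end{proof}

\begin{remark}
Motzkin sets satisfy (a) by Remark~\ref{motzkin}, and for them (H) just says that $0^+F$ is polyhedral. So Theorem~\ref{plain} contains \cite[Thm.~2]{MNS}. The next example shows that the extension is proper.
\end{remark}

\begin{example}\label{new}
Intersecting a cylinder with a second order cone gives the closed convex set
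\[
F=\{(u,v,t)\in\R^3: v^4\le u\le1,\ v^2\le ut,\ t\ge0\}.
\]
It is hyperbolic with recession cone $\R_+d$, where $d=(0,0,1)$, and $F+\R d=\{v^4\le u\le1\}$ is closed. So $F$ has all the properties in Theorem~\ref{main}.

The points $x_k=(k^{-4},k^{-1},k^2)\in F$ diverge in the direction $d$, and $x_k-\lambda d\notin F$ for all $\lambda>0$. Hence $F$ is not a finite union of Motzkin sets, and $d$ is not retractive in the sense of \cite{BT}. Nor is $F$ a polyhedron cut by one convex polynomial inequality $h\le0$, as in \cite{LLP}. Such an $h$ would have constant slope in the direction $d$ by \cite[Lemma~2.1]{LLP}, and then the lower endpoints of the vertical half-lines of $F$ would form a bounded set.
\end{example}

\begin{example}
Semialgebraicity cannot be omitted in (b). Let
\[
F=\{(s,t,w)\in\R^3_+: w+t/k^2-2s/k\ge-1\text{ for }k=1,2,\dots\}.
\]
Its recession cone $D$ is obtained by replacing $-1$ with $0$. So $F+(0,0,1)\subset D$, and $F$ is hyperbolic.

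For every nonzero $d\in D$ the set $F+\R d$ is polyhedral. Indeed, if $d_3=0$, then $d$ is a multiple of $(0,1,0)$ and $F+\R d=\{s\ge0,\ w\ge0\}$. If $d_3>0$, we use that the normals $(-2/k,1/k^2,1)$ converge to $(0,0,1)$. Only finitely many constraints of $F$ are constant along $d$, and the others increase along $d$ at a rate bounded away from zero. So the former define $F+\R d$.

It follows that $F+L$ is polyhedral for every subspace $L$ with $L\cap D\ne\{0\}$. If $L\cap D=\{0\}$, then $F+L$ is closed by \cite[Cor.~9.1.2]{rock}. So $F$ has no $f$-asymptotes. However, the face $w=0$ has recession cone $\R_+(0,1,0)$ and contains $(s,s^2,0)$ for all $s\ge0$, so it is parabolic. With $K$ from Proposition~\ref{obstruction}, $F\times K$ is a hyperbolic convex set without $f$-asymptotes which is not \emph{FW}.
\end{example}

\section{Invariance properties of stable \emph{FW}-sets}\label{sec:inv}

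Let $\mathcal S$ be the class of recessive \emph{sFW}-sets, that is, of closed sets satisfying (H). The invariance properties found in \cite[Sect.~5]{MNS} for Motzkin \emph{FW}-sets extend to $\mathcal S$.

\begin{proposition}\label{invariance}
The class $\mathcal S$ is closed under finite products, affine images and finite sums. It is also closed under finite intersections and affine pre-images, when these are nonempty.
\end{proposition}

\begin{proof}
Products preserve (H), because the faces of $D_1\times D_2$ are the products of faces. Let $F\in\mathcal S$ satisfy \eqref{sandwich}, and let $T$ be linear. Then $T(F)$ and all its linear images are closed, and $T(F)$ satisfies \eqref{sandwich} with $T(K)$ and the polyhedral cone $T(D)$. So $T(F)\in\mathcal S$. Since translations preserve (H), this settles affine images and sums.

Next let $M$ be an affine manifold which meets $F$ and is parallel to the subspace $L$. The set $F\cap M$ is invariant under adding $D\cap L$, and it lies in the polyhedron $P_0\cap M$ with recession cone $D\cap L$. So it satisfies \eqref{sandwich} with this cone. Let $G'$ be a face of $D\cap L$, let $e\in\ri G'$, and let $G$ be the face of $D$ with $e\in\ri G$. Then $G'\subset G$ by \cite[Thm.~18.1]{rock}. A point $y$ in the closure of $(F\cap M)+\spn G'$ therefore lies in $M$ and in $\overline{F+\spn G}$. By \eqref{push} we have $y+\lambda e\in F\cap M$ for some $\lambda$, so $y\in(F\cap M)+\spn G'$. Thus $F\cap M\in\mathcal S$.

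Finally, $F_1\cap F_2$ is a projection of the intersection of $F_1\times F_2$ with the diagonal. For affine $T:\R^m\to\R^n$, the set $T^{-1}(F)$ is a projection of the intersection of $\R^m\times F$ with the graph of $T$.
\end{proof}

In view of condition (2) in Theorem~\ref{main}, this class cannot be enlarged:

\begin{corollary}
The convex members of $\mathcal S$ form the largest class of convex FW-sets which contains the compact convex sets and is closed under products. \hfill$\square$
\end{corollary}

It is asked in \cite[Sect.~5]{MNS} whether the intersection of an arbitrary \emph{FW}-set with a linear subspace is \emph{FW}. This fails even for convex sets. The section we construct is modelled on \cite[Example~2]{MNS}.

\begin{theorem}\label{section}
There are a convex semialgebraic FW-set $F\subset\R^3$ and a two-dimensional linear subspace $L$ meeting the interior of $F$ such that $F\cap L$ is not a FW-set.
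\end{theorem}

\begin{proof}
On $\R^2$ put $\rho=(1+x^2+z^2)^{1/2}$ and $\varphi(x,z)=z\rho^{1/2}+\rho^{-1}$. Then $\varphi=O(\rho^{3/2})$, and the second derivatives of $\varphi$ are bounded. So $g=\mu(x^2+z^2)+\varphi$ is convex for some $\mu>0$. Let
\[
F=\{(x,z,y):y\ge g(x,z)\},\qquad L=\{z=0\}.
\]
The section $F\cap L$ is given by $y-\mu x^2\ge(1+x^2)^{-1/2}$. On it $y-\mu x^2$ has the infimum $0$, which is not attained.

Now let $q=ay^2+\ell(x,z)y+q_0(x,z)$ be bounded below on $F$, with $\ell$ affine and $q_0$ quadratic. Then $a\ge0$. On $F$ we have $x^2+z^2=O(1+|y|)$, so for $a>0$ the function $q$ is coercive on $F$ and has a minimizer. If $a=0$, then $\ell\ge0$ on $\R^2$, so $\ell$ is a constant $\gamma\ge0$. For $\gamma=0$ we are minimizing $q_0$ on $\R^2$, and the infimum is attained.

For $\gamma>0$ we are minimizing $\gamma g+q_0=\gamma\varphi+q_1$ on $\R^2$, where $q_1$ is quadratic. As $\varphi=O(\rho^{3/2})$, the Hessian of $q_1$ is positive semidefinite. Suppose it has a null vector $d=(d_x,d_z)\ne0$, so that $q_1$ is affine on all lines parallel to $d$. If $d_z\ne0$, we may assume $d_z<0$, and then $\varphi(\lambda d)/\lambda\to-\infty$ as $\lambda\to\infty$. If $d_z=0$, we use that $\varphi(x,-1)\to-\infty$ both for $x\to\infty$ and for $x\to-\infty$. In either case $\gamma\varphi+q_1$ is unbounded below, a contradiction. So the Hessian is positive definite, and $\gamma\varphi+q_1$ is coercive and has a minimizer.
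\end{proof}

The dimension three is minimal, because every closed subset of a line is \emph{FW}.

\section{Parabolic constraints and cubic objectives}\label{sec:cubic}

On polyhedra the Frank-and-Wolfe theorem has two further extensions. One may add a convex quadratic constraint \cite[Thm.~2]{LZ}. One may also allow objectives of degree three, by a theorem of Andronov, Belousov and Shironin \cite{ABS,klatte}; see \cite{NT} for work on cubic objectives over non-polyhedral sets. In \cite[Example~3]{MNS} the first extension is shown to fail on a circular cylinder. We adapt the objective used there to an arbitrary curved boundary.

\begin{lemma}\label{curved}
Let $C\subset\R^m$ be a closed convex semialgebraic set which has nonempty interior and is not polyhedral. Let $g:\partial C\to\R$ be semialgebraic. Then there are affine functions $\ell_0,\ell_1$ with $\ell_0\ge0$ on $C$, and a quadratic $r$, such that
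\[
\Phi(x,s)=\ell_0(x)s^2+\ell_1(x)s+r(x)
\]
is positive on $C\times\R$ and has infimum $0$ on $\{(x,s):x\in\partial C,\ s\ge g(x)\}$.
\end{lemma}

\begin{proof}
By semialgebraic stratification \cite{BCR}, a dense open subset of $\partial C$ is an analytic hypersurface with finitely many components, on which $g$ is continuous. If all components were flat, $\partial C$ would lie in finitely many supporting hyperplanes and $C$ would be polyhedral. So we can choose affine coordinates $x=(\xi,\eta,\zeta)\in\R\times\R^{m-2}\times\R$ such that near $0$ the function $g$ is bounded and $C$ is given by $\zeta\ge\varphi(\xi,\eta)$, where $\varphi$ is analytic and convex with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\varphi_{\xi\xi}(0)>0$.

For small $\theta$ put $x_\theta=(\theta,0,\varphi(\theta,0))\in\partial C$ and
\[
\ell(\theta,x)=\zeta-\varphi(\theta,0)-\nabla\varphi(\theta,0)^\ttop(\xi-\theta,\eta).
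\]
Then $\ell(\theta,\cdot)\ge0$ on $C$, both $\ell$ and $\partial_\theta\ell$ vanish at $(\theta,x_\theta)$, and $\partial_\theta^2\ell(0,0)=\varphi_{\xi\xi}(0)>0$. The implicit function theorem gives an analytic function $\vartheta$ near $0$ with $\partial_\theta\ell(\vartheta(x),x)=0$ and $\vartheta(x_\theta)=\theta$. Define the linear forms $\ell_0=\ell(0,\cdot)$ and $\ell_1=\partial_\theta\ell(0,\cdot)$. Taylor expansion about $\vartheta(x)$ yields
\[
\ell_0(x)=\ell(\vartheta(x),x)+\alpha(x)\vartheta(x)^2,\qquad \ell_1(x)=-\beta(x)\vartheta(x),
\]
with $\alpha,\beta$ analytic and positive near a ball $\|x\|\le\epsilon$. Put $R=\beta^2/(4\alpha)$. Then $\ell_1^2\le4R\ell_0$ at all points of $C$ in this ball, with equality at the points $x_\theta$. For $x\in C$ with $\|x\|\ge\epsilon$, we apply this to $\epsilon x/\|x\|\in C$ and get $\ell_1(x)^2\le4\kappa\|x\|\ell_0(x)$ with a constant $\kappa>0$.

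Let $r(x)=R(0)+\nabla R(0)^\ttop x+\mu\|x\|^2$. For large $\mu$ we have $r(x)>R(x)$ when $0<\|x\|\le\epsilon$, and $r(x)>\kappa\|x\|$ when $\|x\|\ge\epsilon$. In particular $r>0$. Let $x\in C$. If $\ell_0(x)=0$, then $\ell_1(x)=0$. If $\ell_0(x)>0$, then $x\neq0$ and $\ell_1(x)^2<4r(x)\ell_0(x)$. In both cases $\Phi(x,\cdot)>0$.

Finally, as $\theta\downarrow0$ we have $s_\theta=-\ell_1(x_\theta)/(2\ell_0(x_\theta))\to+\infty$, so that eventually $s_\theta\ge g(x_\theta)$. Moreover $\Phi(x_\theta,s_\theta)=r(x_\theta)-R(x_\theta)\to0$.
\end{proof}

\begin{theorem}\label{cubic}
Let $F$ be closed, convex and semialgebraic.
\begin{enumerate}
\item[\rm(a)] The set $F\times\{(s,t):s^2\le t\}$ is a FW-set iff $F$ is a polyhedron.
\item[\rm(b)] Let $F$ be hyperbolic, for instance a Motzkin set. Then every polynomial of degree at most three which is bounded below on $F$ attains its infimum iff $F$ is the union of a compact set and finitely many polyhedra.
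\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency follows from the theorems of \cite{LZ} and \cite{ABS} quoted above. For necessity we work in the affine hull of $F$, so that $F$ has nonempty interior.

(a) If $F$ is not polyhedral, apply Lemma~\ref{curved} with $C=F$ and $g=0$. On the product, the quadratic $\ell_0(x)t+\ell_1(x)s+r(x)$ is at least $\Phi(x,s)>0$, with equality for $t=s^2$. Its infimum $0$ is not attained.

(b) The set $F$ is \emph{FW}, and $D=0^+F$ is semialgebraic. So $F$ satisfies (H) by Theorem~\ref{plain}. If $D=\{0\}$, then $F$ is compact. Otherwise let $d\in D\setminus\{0\}$, and choose coordinates $(x,s)$ with $d=(0,1)$. The projection $C$ of $F$ on the $x$-space is closed, and $g(x)=\min\{s\ge0:(x,s)\in F\}$ is a finite semialgebraic function on $C$. If $C$ were not polyhedral, the cubic $\Phi$ of Lemma~\ref{curved} would not attain its infimum $0$ on $F$. Hence $F+\R d$ is a polyhedron.

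Let $d_1,\dots,d_p$ be nonzero generators of $D$. The polyhedron $P=P_0\cap\bigcap_i(F+\R d_i)$ contains $F$ and has recession cone $D$. So $P=\co\{b_1,\dots,b_l\}+D$ for suitable $b_j\in P$. Since $b_j\in F+\R d_i$, there is $\lambda>0$ with $b_j+\lambda d_i\in F$ for all $i,j$. By convexity, $P+\lambda d_i\subset F$ for all $i$. The points of $F$ outside these $p$ polyhedra lie in the compact set $\co\{b_1,\dots,b_l\}+\sum_i[0,\lambda]d_i$, which proves the claim.
\end{proof}

\begin{remark}
By (a), once free variables are allowed, the polyhedron in the theorems of \cite{LZ} and \cite{LLP} cannot be replaced by any other closed convex semialgebraic set. By (b), cubics need not attain their finite infima on the set of Example~\ref{new}, so weak convexity cannot be dropped from Theorem~\ref{main} even in degree three.

In degree four and higher, the only closed convex sets with the attainment property are those which are bounded or of dimension at most one. Any other contains, in suitable affine coordinates, the planar half-strip $|x_1|\le1$, $x_2\ge0$, on which the well-known positive quartic $x_1^2+(x_1x_2-1)^2$ has infimum $0$.
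\end{remark}

\end{document}
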